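\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,fullpage}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Good Can a Multi-Party Election Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the election game of Lin, Lu and Chen, each party nominates one candidate and receives the expected utility that the winner brings to its supporters. Suppose that utilities are nonnegative and that parties are {\em egoistic}, preferring all their own candidates to those of their rivals. With two parties, natural rules then give pure Nash equilibria and a constant price of anarchy. With $m$ parties, pure equilibria may disappear and the known bound on the price of anarchy is~$m$.

We show that two names per party restore both guarantees. We give a rule, which observes the utilities of the named candidates for each party, under which every egoistic game has a pure Nash equilibrium and every coarse correlated equilibrium attains half the social utility of the best candidate, for every~$m$. Among procedures in which parties only name their own candidates, the factor~2 is optimal as $m\to\infty$, and neither feature of the rule can be dropped. With one name per party, every fixed rule loses a factor of at least $m-1$, and the optimum for a rule drawn publicly before the nominations is $(1+o(1))\ln m$. With several names but only social utilities observed, the optimum is $\Theta(\log m)$.
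\end{abstract}

\keywords{Election game; Nash equilibrium; price of anarchy; egoism; mechanism design}

\section{Introduction}

Voting theory usually takes the ballot as given and asks how to choose from it. In a party system, the ballot is itself the result of strategic decisions. A party may have a candidate who would serve the whole society well and still nominate one who serves its own supporters a little better. No way of counting votes can elect a candidate who was never put forward.

Lin, Lu and Chen~\cite{LLC} captured this problem in the {\em election game}. Parties are the players, candidates are their strategies, and a nominee's chance of winning increases with the total utility that he or she brings to the society. They considered two {\em egoistic} parties, each of which prefers its own candidates to those of the other. For the linear link and softmax rules, they proved that a pure Nash equilibrium exists and that the price of anarchy~\cite{KP} is bounded by a constant. They closed by proposing the study of more parties and the design of mechanisms.

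The known results for more parties are discouraging. Lin, Lu, Chen and Hung~\cite{LLCH} found egoistic three-party softmax games with no pure equilibrium. They bounded the price of anarchy by the number $m$ of parties for a broad class of rules. They also showed that this bound is tight for the {\em hardmax} rule, which elects the best nominee and always has a pure equilibrium.

In this paper, we ask whether this loss belongs to multi-party competition itself or to the way in which the election is run. We keep the parties, utilities and payoffs of the election game, and we optimize the procedure. It turns out that any number of egoistic parties can be given the guarantee that the linear link rule gives to two.

\subsection{Our Results}

Previous work on the election game makes three design choices.
\begin{itemize}
\item Each party names one candidate, so it must give up its favorite in order to offer a better one.
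\item The rule observes the social utility of a nominee, but not how that utility is divided among the parties.
\item All randomness is resolved after the nominations.
\end{itemize}

We determine what each choice costs in egoistic games with nonnegative utilities. Our benchmark is the best candidate of any party, named or not. Our lower bounds apply to all procedures in which a party acts only by naming some of its own candidates.

The main result is that the {\em balanced rule}, which takes two names per party and observes their utilities for each party, always has a pure Nash equilibrium and has price of anarchy at most~2 for every~$m$ (Theorems~\ref{thm:PNE} and~\ref{thm:main}). The bound holds for all coarse correlated equilibria. The rule uses no payments and no prior, and it always elects somebody. No procedure has price of anarchy below $2-2/(1+\sqrt{m-1})$, however many names it allows (Theorem~\ref{thm:tight}).

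A constant bound requires changing both of the first two choices. With one name, every fixed rule has price of anarchy at least $m-1$ (Proposition~\ref{prop:linear}). Changing only the third choice already gives an exponential improvement. If each party publicly draws a handicap before it nominates, pure equilibria exist and the price of anarchy is $(1+o(1))\ln m$, which is optimal for one name (Theorems~\ref{thm:handicap} and~\ref{thm:oneLB}). If only social utilities are observed, a fixed rule with two names achieves $O(\log m)$, and no procedure does better than $(1-o(1))\ln m$ (Theorems~\ref{thm:ladder} and~\ref{thm:aggLB}).

Finally, we drop egoism, without which all three rules of~\cite{LLC} have unbounded price of anarchy. We assume only that each party gets positive utility from one of its own candidates. A version of the balanced rule that may leave the office vacant then has price of anarchy at most $2m$. No finite bound is possible without vacancies, with one name, or with social utilities alone (Theorems~\ref{thm:vacant} and~\ref{thm:unbounded}).

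\subsection{Related Work}

\paragraph{On equilibria of nominations.}
The papers~\cite{LLC,LLCH} analyze given rules with one nominee per party, and~\cite{Policy} treats two parties with a continuum of policies. Their price of anarchy compares an equilibrium with the best state of the game. No state is better than the best candidate, so our upper bounds also hold against that benchmark. Another line of work studies nominations under ordinal voting rules when parties care only about winning (e.g.,~\cite{FKLST}).

\paragraph{Delegated choice.}
A party that withholds a candidate resembles an agent who withholds a project from a principal~\cite{AV,KK}. The closest idea to the balanced rule is due to Guo and Shmaya~\cite{GS}. They study one agent and a principal who may reject every project and who minimizes additive regret. They show that two proposals suffice: the agent is promised a payoff determined by one project, so that also proposing the principal's favorite costs it nothing. We use this device. In an election, however, somebody must win, a party may prefer losing to a friendly rival, and the losers can influence the lottery. The balanced rule has to remove the second incentive and leave the losers a game with a pure equilibrium.

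Hajiaghayi, Rezaei and Shin~\cite{HRS} study several agents who receive zero when they lose. They obtain a factor of~2 using a prior, and the best project of the second-best agent without one. Lemma~\ref{lem:second} adapts the latter argument to parties that care who defeats them.

\paragraph{Distortion and public randomization.}
Comparing the outcome with the best candidate is standard in the study of distortion~\cite{PR}. There the loss comes from ordinal ballots, while here it comes from concealed candidates. Geometrically spread random thresholds, and the averaging argument of Lemma~\ref{lem:average}, are familiar from online search~\cite{EFKT}. Rules that are drawn and announced before play are also used in~\cite{Comp}.

\section{Preliminaries}

There are $m\ge2$ parties. Party $i$ has a finite nonempty set $C_i$ of candidates, and these sets are disjoint. A candidate $z$ brings utility $u_j(z)\ge0$ to the supporters of party~$j$. The {\em social utility} $u(z)=\sum_j u_j(z)$ is at most a known bound~$b$. Let
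\[
M_i=\max_{z\in C_i}u(z),\qquad X_i=\max_{z\in C_i}u_i(z),\qquad \OPT=\max_i M_i .
\]
A candidate of party $i$ who attains $X_i$ is a {\em favorite} of~$i$. Ties between candidates are broken alphabetically by name.

\begin{definition}
An instance is {\em egoistic} if $u_i(z)>u_i(z')$ for all $i$, $z\in C_i$ and $z'\notin C_i$.
\end{definition}

Instances are egoistic until Sect.~\ref{sec:non}. Hence all social utilities are positive, and for $z\in C_i$ and any candidates $z_j\in C_j$,
\begin{equation}\label{eq:ego}
u(z)\le u_i(z)+\sum_{j\ne i}u(z_j).
\end{equation}

\subsection{Election Game with Tickets}

Each party submits a {\em ticket}, which is a nonempty list of distinct candidates of its own. The first name is the {\em head} of the ticket. A {\em rule} sees the tickets and the utilities of the named candidates, and returns a lottery over these candidates. It learns nothing about unnamed candidates. A rule is {\em aggregate} if the only utilities that it sees are social utilities. The payoff of party $i$ is the expected value of $u_i$ at the winner, and the {\em social welfare} is the expected value of~$u$.

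A {\em procedure} consists of a limit on the length of tickets, possibly infinite, and a probability distribution over rules. The rule is drawn and announced first, and then the parties submit their tickets simultaneously. Winning probabilities are assumed measurable in the draw. A {\em fixed rule} is a procedure with only one possible draw. The games in~\cite{LLC,LLCH} use fixed aggregate rules with one name.

A profile of tickets is a {\em pure Nash equilibrium} (PNE) if no party gains by changing its ticket. A distribution over profiles is a {\em coarse correlated equilibrium} (CCE) if no party gains in expectation by switching to one fixed ticket. Every pure or mixed Nash equilibrium is a CCE. The {\em price of anarchy} (PoA) of a procedure is
\[
\sup\ \frac{\OPT}{\E[\text{lowest social welfare of a PNE}]}.
\]
The expectation is over the draw, and the supremum is over the $m$-party instances that have a PNE for every draw. We use $\OPT$ because it does not depend on the procedure, so a rule cannot look efficient by wasting good candidates.

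\subsection{Three Rules}

We write lotteries as convex combinations of candidates.

\subsubsection{Balanced Rule.}
Tickets have at most two names. Let $a$ be the named candidate of highest social utility, and call its party $\ell$ the {\em leader}. Let $f$ maximize $u_\ell$ on the leader's ticket; possibly $f=a$. Let $g$ maximize $u_\ell$ among the candidates on the {\em other} tickets. Put
\[
s=u(a),\qquad x=u_\ell(f),\qquad y=u_\ell(a),\qquad c=u_\ell(g),\qquad
\lambda=\frac12+\frac{xs}{4b^2}\in\Bigl[\frac12,\frac34\Bigr].
\]
The winner is drawn from $(1-\theta)P_0+\theta P_1$, where
\[
P_0=\lambda a+(1-\lambda)g,\qquad P_1=(1-\lambda)a+\lambda f,\qquad
\theta=\frac{\lambda(x-y)}{\lambda(x-y)+(1-\lambda)(y-c)}.
\]
This formula is used when $c\le y$ and $c<x$, which egoism guarantees. It then gives $\theta\in[0,1]$. Otherwise we put $\theta=0$.

The less the leader likes $a$, the more probability it recovers from the rival $g$. The next lemma shows that the two effects cancel.

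\begin{lemma}\label{lem:balance}
Under the balanced rule, the following hold for every profile.
\begin{enumerate}
\item[(i)] If $c\le y$ and $c<x$, the leader's payoff is $c+\lambda(x-c)$. Otherwise it is at most $c$.
\item[(ii)] The leader's party wins with probability at least $1/2$.
\item[(iii)] The social welfare is at least $s/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U=c+\lambda(x-c)$. The leader values $P_0$ at $U-\lambda(x-y)$ and $P_1$ at $U+(1-\lambda)(y-c)$. The formula for $\theta$ makes the weighted average equal to~$U$. When the formula is not used, we have $y\le c$, and the payoff is $\lambda y+(1-\lambda)c\le c$. This proves~(i). Since $g$ has probability at most $1-\lambda$, (ii) holds.

The social welfare of $P_0$ is at least $\lambda s\ge s/2$. Since $u(f)\ge x$ and $s\le b$, that of $P_1$ is at least
\[
(1-\lambda)s+\lambda x\ \ge\ \frac s2-\frac{xs^2}{4b^2}+\frac x2\ \ge\ \frac s2 .
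\]
This proves (iii). \qed
\end{proof}

\subsubsection{Handicap Rule.}
Tickets have one name. Let $L=12m$ and $\Lambda=\ln L>3$. Before the nominations, independent handicaps $h_1,\dots,h_m$ are drawn and announced, with each $\ln h_i$ uniform on $[0,\Lambda]$. A nominee $z$ of party $i$ has {\em score} $u(z)/h_i$, and the highest score wins. Each draw is an aggregate rule under which a better nominee never has a lower chance of winning.

\subsubsection{Ladder Rule.}
Tickets have at most two names. The {\em grade} of a candidate $z$ is $\lfloor\ln u(z)\rfloor$, and the grade of a ticket is the highest grade on it. Rank the tickets by grade, breaking ties in favor of the lower party index. The party with the first ticket is the leader. Let $f$ be the head of this ticket and $a$ its candidate of highest social utility. Let $g$ be the head of the second ticket, and let $k\ge0$ be the difference between the two tickets' grades. With $N=\lceil\ln 2m\rceil+1$ and $\omega=1-1/N$, the winner is drawn from
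\[
\Bigl(1-\frac{\omega^k}{2}\Bigr)f+\frac{\omega^k-\omega^{k+1}}{2}\,a+\frac{\omega^{k+1}}{2}\,g .
\]
This is a fixed aggregate rule.

\subsection{No Sublinear Bound for a Fixed Rule with One Name}\label{sec:test}

Our lower bounds use the following {\em test instances}, with utilities measured in units of $b/m$. Each party $j\ge2$ has a single {\em selfish} candidate, who brings 1 to party $j$ and 0 to the others. Party~1 has candidates of the form $a(k,x)$, where $0<x\le k$. Such a candidate brings $x$ to party~1 and $(k-x)/(m-1)$ to each other party, and so has social utility~$k$.

A test instance is egoistic if all its candidates have $k\le m-1$. Only party~1 has a choice, so the PNE are exactly its best responses.

\begin{proposition}\label{prop:linear}
Every fixed rule with one name per party has PoA at least $m-1$.
\end{proposition}
\begin{proof}
When all parties nominate selfish candidates, some party wins with probability $q>0$. Call it party~1, and give it the additional candidate $a(m-1,q/2)$. This candidate yields it at most $q/2$, so it keeps its selfish nominee. The social welfare is 1, while $\OPT=m-1$. \qed
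\end{proof}

\section{Equilibrium Analysis}

We first identify a class of games that always have a PNE. We then show that under the balanced and ladder rules, one party has a dominant ticket and the remaining parties play a game in this class.

\subsection{Ranking Games}

A finite game is a {\em ranking game} if the players' action sets are disjoint, their union is linearly ordered, and all payoffs depend only on the highest action chosen. The following is a form of backward induction.

\begin{lemma}\label{lem:ranking}
Every ranking game has a PNE.
\end{lemma}
\begin{proof}
We use induction on the total number of actions. Let $\alpha$ be the highest action, and let $i$ be its owner. If $i$ has no other action, then payoffs are constant and every profile is a PNE.

Otherwise, delete $\alpha$ and take a PNE of the smaller game. If $i$ does not gain by switching to $\alpha$, this is a PNE of the original game. If $i$ gains, make the switch. Now no other player can affect the payoffs, and every other action of $i$ yields at most its former payoff. So the new profile is a PNE. \qed
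\end{proof}

\subsection{A Dominant Ticket}

A ticket is {\em dominant} if it is a best response to every profile of the other tickets.

\begin{lemma}\label{lem:domB}
Consider the balanced rule. Let $a^*$ be the alphabetically first candidate with $u(a^*)=\OPT$, let $i$ be its party, and let $f^*$ be a favorite of~$i$. Then the ticket consisting of $f^*$ and $a^*$ (one name if they coincide) is dominant. Moreover, whenever $i$ plays a best response, it is the leader and $s=\OPT$.
\end{lemma}
\begin{proof}
Fix the other tickets, and let $c$ be the largest value of $u_i$ on them. Then $0\le c<u_i(a^*)\le X_i$. With the stated ticket, $i$ is the leader. By Lemma~\ref{lem:balance}(i), its payoff is
\[
V=c+\lambda^*(X_i-c),\qquad\text{where }\ \lambda^*=\frac12+\frac{X_i\cdot\OPT}{4b^2}>\frac12 .
\]
Consider any ticket of party $i$. There are two cases.
\begin{enumerate}
\item Party $i$ is not the leader. By Lemma~\ref{lem:balance}(ii), its own candidates win with probability at most $1/2$. Every other named candidate brings it at most~$c$. Its payoff is therefore at most $c+(X_i-c)/2<V$.
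\item Party $i$ is the leader, with parameters $x\le X_i$ and $s\le\OPT$. The parameter $c$ is unchanged, as it depends only on the other tickets. By Lemma~\ref{lem:balance}(i), either the payoff is at most $c<V$, or $x>c$ and the payoff is $c+\lambda(x-c)\le V$. In the latter case, $s<\OPT$ implies $\lambda<\lambda^*$, and the inequality is strict.
\end{enumerate}
Both claims follow. \qed
\end{proof}

\begin{lemma}\label{lem:domL}
Consider the ladder rule. Call a candidate {\em top} if it has the highest grade in the instance, and let $i$ be the party of lowest index with a top candidate. Then $i$ has a dominant ticket. Moreover, whenever $i$ plays a best response, it is the leader, $a$ is top, and $f$ is a favorite of~$i$.
\end{lemma}
\begin{proof}
Let $a'$ maximize $u_i$ among the top candidates of $i$. Let $T^*$ consist of $a'$ alone if $a'$ is a favorite, and of a favorite followed by $a'$ otherwise. In both cases $a'$ is the only top candidate on~$T^*$.

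Fix the other tickets. Let $g$ be the head of the highest one, and let $c=u_i(g)$. If $i$ leads with grade difference $k$, its payoff is
\begin{equation}\label{eq:ladder}
c+\Bigl(1-\frac{\omega^k}{2}\Bigr)(u_i(f)-c)+\frac{\omega^k-\omega^{k+1}}{2}(u_i(a)-c).
\end{equation}
All tickets of $i$ with a top candidate lead, with the same difference $k^*$. Among them, $T^*$ maximizes~\eqref{eq:ladder}, and every maximizer has $u_i(f)=X_i$. Since $u_i(a')>c$, this maximum is strictly greater than
\[
V=c+(1-\omega^{k^*}/2)(X_i-c).
\]
If $i$ leads with $k<k^*$, then~\eqref{eq:ladder} is at most $c+(1-\omega^{k+1}/2)(X_i-c)\le V$. If $i$ does not lead, then $g$ heads the leading ticket and wins with probability at least $1/2$. The payoff is then at most $(X_i+c)/2\le V$. \qed
\end{proof}

\begin{theorem}\label{thm:PNE}
Every egoistic instance has a PNE under the balanced rule, under the ladder rule, and under every draw of the handicap rule.
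\end{theorem}
\begin{proof}
A draw of the handicap rule gives a ranking game, with candidates ordered by score, so Lemma~\ref{lem:ranking} applies.

For the other two rules, fix the dominant ticket of party $i$ from Lemma~\ref{lem:domB} or~\ref{lem:domL}. Party $i$ then leads whatever the others do. Under the balanced rule, the outcome depends on the other tickets only through~$g$. Order the rival candidates by $u_i$, breaking ties as the rule does, and order the rival tickets by their highest candidate. Under the ladder rule, the outcome depends only on the highest rival ticket in the ranking by grade and party index. In both cases, any remaining ties are between tickets of one party and can be broken arbitrarily.

The other parties thus play a ranking game. A PNE of that game, together with the dominant ticket, is a PNE of the whole game. \qed
\end{proof}

\section{Price of Anarchy}

For each rule, we prove an upper bound and then a lower bound for all procedures of its kind.

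\subsection{Balanced Rule}

\begin{theorem}\label{thm:main}
Under the balanced rule, every CCE of an egoistic instance has expected social welfare at least $\OPT/2$. In particular, the PoA is at most 2 for every number of parties.
\end{theorem}
\begin{proof}
Let $i$ be the party of Lemma~\ref{lem:domB}. Its gain from switching to the dominant ticket is nonnegative at every profile. In a CCE the expected gain is not positive, so $i$ plays a best response at every profile in the support. At each such profile $s=\OPT$, and Lemma~\ref{lem:balance}(iii) gives the bound. \qed
\end{proof}

\subsubsection{A Tight Example.}

\begin{theorem}\label{thm:tight}
Every procedure, with tickets of any length, has PoA at least $2-2/(1+\sqrt{m-1})$.
\end{theorem}
\begin{proof}
Let $\rho$ be the PoA and $B=\sqrt{m-1}$. Consider the test instance in which party~1 has only $f=a(B,B)$. Let $q$ be the probability that $f$ wins, averaged over the draw. The expected social welfare is $qB+1-q$ and $\OPT=B$, so
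\[
1/\rho\le q+(1-q)/B .
\]
Now add the candidate $a(B^2,\eta)$, for a small $\eta>0$. Take a worst PNE for each draw, and let $q'$ be the overall probability that $f$ wins. Party~1 can still name $f$ alone, so $q'B+\eta\ge qB$. The expected social welfare is at most $q'B+(1-q')B^2$, while $\OPT=B^2$. Letting $\eta\to0$, we obtain
\[
1/\rho\le 1-q+q/B .
\]
Adding the two inequalities gives $2/\rho\le1+1/B$, which is the claim. \qed
\end{proof}

\begin{remark}
For the balanced rule, Theorems~\ref{thm:PNE} and~\ref{thm:main} need egoism for one candidate only: the party of $a^*$ must strictly prefer $a^*$ to all rival candidates. Their proofs also remain valid if some voters support no party, so that $\sum_j u_j(z)\le u(z)\le b$. In that setting the factor~2 is exactly optimal for every $m\ge2$. Indeed, in the last proof the utility $B^2-\eta$ can go to those voters, which allows arbitrarily large $B$ after rescaling.
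\end{remark}

\subsection{Handicap Rule}

With probability one, no two candidates of different parties have the same score. We consider only such draws.

\begin{lemma}\label{lem:second}
In every mixed Nash equilibrium, the party $w$ that maximizes $M_w/h_w$ always wins, and each nominee $z$ in its support satisfies
\[
u(z)\ge\max\Bigl\{X_w,\ h_w\max_{j\ne w}\frac{M_j}{h_j}\Bigr\}.
\]
\end{lemma}
\begin{proof}
For each party, take the lowest score in its support. Let $\sigma$ be the largest of these scores, and define $w$ for now as its party.

For $j\ne w$, the lowest-scoring nominee in the support of $j$ always loses. Suppose that $M_j/h_j>\sigma$, and replace this nominee by a candidate attaining $M_j$. The new nominee wins with positive probability, namely at least when all other parties use their lowest scores. Whenever it loses, the winner is unchanged. By egoism the replacement is strictly profitable, a contradiction.

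Hence $M_j/h_j<\sigma$ for all $j\ne w$. So $w$ maximizes $M_w/h_w$ and always wins, and $u(z)\ge h_w\sigma$ gives the second bound. Finally, suppose that $u(z)<X_w$. A favorite of $w$ has social utility at least $X_w$, so it also wins surely. It yields $X_w>u(z)\ge u_w(z)$, again a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:handicap}
On egoistic instances, the handicap rule has PoA at most
\[
\frac{\Lambda^2}{(1-1/L)(\Lambda-2\ln\Lambda)}=\ln m+2\ln\ln m+O(1).
\]
The bound also holds for mixed Nash equilibria.
\end{theorem}
\begin{proof}
The rule is invariant under scaling, so assume that $\OPT=M_1=1$. Condition on $h_2,\dots,h_m$, and put $Z=\max_{j\ne1}M_j/h_j\le1$. The threshold $\tau=h_1Z$ has density $1/(\Lambda\tau)$ on $[Z,LZ]$.

We apply Lemma~\ref{lem:second}. If $\tau<1$, party~1 wins and the social welfare is at least $\max\{X_1,\tau\}$. If $\tau>1$, another party $w$ wins and the social welfare is at least $h_w/h_1\ge Z/\tau$. When $LZ\ge1$, the conditional expected welfare is therefore at least
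\[
\frac1\Lambda\left(\int_Z^1 d\tau+\int_1^{LZ}\frac{Z}{\tau^2}\,d\tau\right)=\frac{1-1/L}{\Lambda}.
\]
When $LZ<1$, it is at least $X_1$. If $X_1\ge1/2$, the theorem follows because $1/2>1/\Lambda$.

Suppose that $X_1<1/2$. It suffices to show that $\Pr[LZ<1]\le2(\ln\Lambda)/\Lambda$. By independence,
\[
\Pr[LZ<1]=\prod_{j\ne1}\Pr[h_j>LM_j]=\prod_{j\ne1}\min\Bigl\{1,\frac{\ln(1/M_j)}{\Lambda}\Bigr\}.
\]
If $M_j\ge\Lambda^{-2}$ for some $j\ne1$, that factor alone is small enough. So assume that $M_j<\Lambda^{-2}$ for all $j\ne1$. By~\eqref{eq:ego}, $\sum_{j\ne1}M_j>1/2$. The terms below $e/L$ contribute at most $me/L<1/4$ to this sum, so more than $\Lambda^2/4$ terms are at least $e/L$. Each of them gives a factor of at most $1-1/\Lambda$. The product is thus at most $e^{-\Lambda/4}$. Since $\Lambda e^{-\Lambda/4}\le4/e<2\ln\Lambda$, the proof is complete. \qed
\end{proof}

\subsubsection{A Lower Bound Example.}
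Let $n\ge2$ be an integer and let $x_1,\dots,x_n\in(0,1]$. For $K\le n$, let $I_K$ be the test instance in which party~1 has the candidates $a_k=a(k,x_k)$ for $k=1,\dots,K$. It has $\OPT=K$, and it is egoistic if $n\le m-1$. Let $H_n$ be the $n$th harmonic number, and put
\[
\phi(n)=H_n-H_{\lceil\ln n\rceil}=\ln n-\ln\ln n+O(1).
\]

\begin{lemma}\label{lem:average}
Let $\pi_1,\dots,\pi_n\ge0$ have sum at most $\gamma$, where $\gamma\ge1$. If
\begin{equation}\label{eq:budget}
\frac K\rho\le1+\sum_{k\le K}k\pi_k\qquad\text{for all }K\le n,
\end{equation}
then $\rho\ge\phi(n)/\gamma$.
\end{lemma}
\begin{proof}
Let $d=\lceil\ln n\rceil$, and choose $K\le n$ at random with $\Pr[K\ge k]=\min\{1,d/k\}$. Then $\E[K]=d(1+\phi(n))$, and the right side of~\eqref{eq:budget} has expectation at most $1+\gamma d\le\gamma(d+1)$. Hence $\gamma\rho\ge d(1+\phi(n))/(d+1)$. This is at least $\phi(n)$, because $\phi(n)\le H_n-1\le\ln n\le d$. \qed
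\end{proof}

\begin{theorem}\label{thm:oneLB}
For $m\ge3$, every procedure with one name per party has PoA at least $\phi(m-1)$, even if its rules are not aggregate.
\end{theorem}
\begin{proof}
Let $\rho$ be the PoA. Take $n=m-1$ and $x_k=\delta^k$, where $0<\delta<1$. Fix a draw, and let $q_k$ be the probability that $a_k$ wins when nominated. This does not depend on $K$, since the rule sees only the nominees.

In $I_K$, it is a PNE for party~1 to choose the least $k\le K$ that maximizes $q_k\delta^k$. Let $k_1<k_2<\cdots$ be the indices chosen as $K$ increases. Each is strictly better than the previous one, so $q_{k_r}<\delta q_{k_{r+1}}$. Hence $\sum_r q_{k_r}\le1/(1-\delta)$.

Put $\pi_k=q_k$ for the chosen indices and $\pi_k=0$ otherwise. The social welfare of our PNE in $I_K$ is at most $1+\sum_{k\le K}k\pi_k$. Averaging the $\pi_k$ over the draw gives~\eqref{eq:budget} with $\gamma=1/(1-\delta)$. Apply Lemma~\ref{lem:average} and let $\delta\to0$. \qed
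\end{proof}

\subsection{Ladder Rule}

\begin{theorem}\label{thm:ladder}
Under the ladder rule, every CCE of an egoistic instance has expected social welfare at least $\OPT/(2e^2N)$. In particular, the PoA is $O(\log m)$.
\end{theorem}
\begin{proof}
As in Theorem~\ref{thm:main}, the party $i$ of Lemma~\ref{lem:domL} plays a best response at every profile in the support. So $i$ leads, $u(a)>\OPT/e$, and $f$ is a favorite of~$i$. There are two cases.
\begin{enumerate}
\item If $k\le N-1$, then $a$ wins with probability at least $\omega^k/(2N)\ge1/(2eN)$.
\item If $k\ge N$, every named rival has social utility below $e^{1-k}u(a)\le u(a)/(2m)$. By~\eqref{eq:ego}, $u_i(a)\ge u(a)/2$. Hence $u(f)\ge u_i(f)\ge u(a)/2$, and $f$ wins with probability at least $1/2$.
\end{enumerate}
In both cases the social welfare is at least $u(a)/(2eN)$. \qed
\end{proof}

\subsubsection{A Lower Bound Example.}
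With several names, a rule can reward a party for disclosing a good candidate. We show that an aggregate rule, which cannot see how large the reward must be, still obeys the bound of Theorem~\ref{thm:oneLB}.

\begin{theorem}\label{thm:aggLB}
For $m\ge3$, every procedure whose rules are aggregate has PoA at least $\phi(m-1)$, for tickets of any length.
\end{theorem}
\begin{proof}
Let $\rho$ be the PoA and $n=m-1$. A {\em plan} of party~1 in $I_K$ chooses a possibly random ticket for each draw. It determines a vector $F=(F_1,\dots,F_n)$, where $F_k$ is the overall probability that one of $a_1,\dots,a_k$ wins. Note that $F_k=F_K$ for $k\ge K$, and put $F_0=0$.

Let $\mathcal F_K$ be the set of these vectors. The rules are aggregate, so $\mathcal F_K$ does not depend on $x_1,\dots,x_K$. They see only named candidates, so $\mathcal F_{K-1}\subseteq\mathcal F_K$. For a fixed rule, $\mathcal F_K$ is a polytope. In general it is the integral of a measurable, uniformly bounded family of polytopes, and such an integral is compact and convex~\cite{Aumann}.

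First, suppose that $F\in\mathcal F_K$ maximizes $\sum_{k\le K}w_kF_k$ for some positive weights. Normalize the weights to have sum~1, and set $x_k=w_k+\dots+w_K$. The expected payoff of party~1 is then
\[
\sum_{k\le K}x_k(F_k-F_{k-1})=\sum_{k\le K}w_kF_k .
\]
So a plan that yields $F$ plays a best response almost surely, and its expected social welfare is at least $K/\rho$. Therefore
\begin{equation}\label{eq:supported}
\frac K\rho\le1+\sum_{k\le K}k(F_k-F_{k-1})=1+KF_K-\sum_{k<K}F_k .
\end{equation}

Next, we claim that for every $G\in\mathcal F_K$, some $F\in\mathcal F_K$ satisfies both~\eqref{eq:supported} and $F\ge G$ coordinatewise. This is a consequence of the density theorem of~\cite{ABB}, but a direct proof is short. For $\eta>0$, let $F^\eta$ minimize
\[
\sum_{k\le K}\exp\bigl((G_k-F_k)/\eta\bigr)
\]
over $\mathcal F_K$. By the first-order condition, $F^\eta$ maximizes a linear function with positive weights, so it satisfies~\eqref{eq:supported}. Comparing with $F=G$ shows that the minimum is at most $K$. Hence $F^\eta_k\ge G_k-\eta\ln K$ for all~$k$. Any limit point of $F^\eta$ as $\eta\to0$ proves the claim.

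Applying the claim repeatedly, we obtain $F^{(1)}\le F^{(2)}\le\dots\le F^{(n)}$, where $F^{(K)}\in\mathcal F_K$ satisfies~\eqref{eq:supported}. Put $D_0=0$ and $D_k=F^{(k)}_k$. Then $D_0\le D_1\le\dots\le D_n\le1$, and $F^{(K)}_k\ge D_k$ for $k<K$. With $\pi_k=D_k-D_{k-1}$, we get
\[
\frac K\rho\le1+KD_K-\sum_{k<K}D_k=1+\sum_{k\le K}k\pi_k .
\]
Lemma~\ref{lem:average} with $\gamma=1$ completes the proof. \qed
\end{proof}

\section{Non-Egoistic Game}\label{sec:non}

We now replace egoism by the assumption that $X_i>0$ for every party~$i$, and we take the PoA over all such instances. We also allow a rule to leave the office {\em vacant}, which gives utility 0 to everyone.

\subsection{Bounded PoA with Vacancies}

The {\em vacancy rule} takes at most two names per party. After the tickets are submitted, it chooses a party $\ell$ uniformly at random. It then runs the lottery of the balanced rule, with $a$ and $f$ taken from the ticket of $\ell$ and with the vacancy in place of~$g$, so that $c=0$. Each party thus faces a single-agent problem like the one in~\cite{GS}.

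\begin{theorem}\label{thm:vacant}
Suppose that $X_i>0$ for all $i$. Under the vacancy rule, every party has a dominant ticket, so a PNE exists. Every CCE has expected social welfare at least $\OPT/(2m)$.
\end{theorem}
\begin{proof}
The ticket of party $i$ matters only when $i$ is chosen. By Lemma~\ref{lem:balance}(i) with $c=0$, its payoff in that event is $(1/2+xs/(4b^2))x$. This also holds when $x=0$. Since $X_i>0$, the payoff is maximized exactly when $x=X_i$ and $s=M_i$, and two names suffice to achieve this. In a CCE, every party therefore uses only such tickets. By Lemma~\ref{lem:balance}(iii), the social welfare is at least $\sum_iM_i/(2m)\ge\OPT/(2m)$. \qed
\end{proof}

\subsection{Unbounded PoA in the Other Cases}

\begin{theorem}\label{thm:unbounded}
Let $m\ge2$. Over instances with $X_i>0$ for all $i$, a procedure has unbounded PoA if it never leaves the office vacant, or allows only one name, or uses only aggregate rules.
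\end{theorem}
\begin{proof}
Suppose that the office is never vacant. Let $B>m$, and measure utilities in units of $b/B$. Give every party a candidate who brings 1 to each party. Give party~1 a second candidate, who brings $B$ to party~2 and 0 to the others. By naming only its first candidate, party~1 obtains 1, which is the most it can get. This is a PNE with social welfare $m$, while $\OPT=B$ is arbitrarily large.

In the other two cases, use the instances $I_K$ with an arbitrary $n\ge2$, in units of $b/n$. The proofs of Theorems~\ref{thm:oneLB} and~\ref{thm:aggLB} took $n=m-1$ only to ensure egoism. They remain valid with vacancies, because a vacancy brings 0 to party~1 and at most 1 to the society, as a rival's candidate does. So the PoA is at least $\phi(n)$ for every~$n$. \qed
\end{proof}

\section{Conclusions and Future Work}

Table~\ref{tab:summary} collects the bounds for egoistic instances. The linear loss of multi-party elections is unavoidable for a fixed rule with a single nominee, but it is not a consequence of having many parties.

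\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{llcc}
\toprule
Names per party & Utilities observed & Fixed rule & Publicly drawn rule\\
\midrule
one & social only, or all & between $m-1$ and $m$ & $(1+o(1))\ln m$\\
two or more & social only & $\Theta(\log m)$ & $(1+o(1))\ln m$\\
two or more & all & $2-O(m^{-1/2})$ & $2-O(m^{-1/2})$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{The best possible PoA for $m$ egoistic parties, measured against the best candidate. Each upper bound comes from a procedure that always has a PNE. The upper bound $m$ is the hardmax bound of~\cite{LLCH}. The entries in the last row are at most~2.}
\label{tab:summary}
\end{table}

Several questions remain open. Under the balanced rule, we proved the existence of a dominant ticket only for the party with the best candidate. Can a constant PoA be achieved when every party must have one? We also do not know the exact optimum with two names for a given $m$, or whether the bound $2m$ without egoism can be made independent of~$m$.

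The balanced rule treats the utilities of the named candidates for each party as observable, and Theorem~\ref{thm:aggLB} shows that their sums are not enough. It would be useful to know how much of the guarantee survives when these utilities are estimated from polls, and when parties can form coalitions.

\begin{thebibliography}{99}

\bibitem{Comp}
I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, W. Zheng. Compensation design. arXiv:2607.14438 (2026).

\bibitem{AV}
M. Armstrong, J. Vickers. A model of delegated project choice. Econometrica 78 (2010).

\bibitem{ABB}
K. J. Arrow, E. W. Barankin, D. Blackwell. Admissible points of convex sets. In: Contributions to the Theory of Games II. Princeton University Press (1953).

\bibitem{Aumann}
R. J. Aumann. Integrals of set-valued functions. Journal of Mathematical Analysis and Applications 12 (1965).

\bibitem{EFKT}
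R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica 30 (2001).

\bibitem{FKLST}
P. Faliszewski, S. Ka\'zmierowski, G. Lisowski, I. Schlotter, P. Turrini. Computing equilibrium nominations in presidential elections. arXiv:2511.11365 (2025).

\bibitem{GS}
Y. Guo, E. Shmaya. Regret-minimizing project choice. Econometrica 91 (2023). arXiv:2309.00214.

\bibitem{HRS}
M. Hajiaghayi, K. Rezaei, S. Shin. Delegating to multiple agents. In: Proc. ACM EC (2023). arXiv:2305.03203.

\bibitem{KK}
J. Kleinberg, R. Kleinberg. Delegated search approximates efficient search. In: Proc. ACM EC (2018).

\bibitem{KP}
E. Koutsoupias, C. Papadimitriou. Worst-case equilibria. Computer Science Review 3 (2009).

\bibitem{LLC}
C.-C. Lin, C.-J. Lu, P.-A. Chen. How good is a two-party election game? arXiv:2001.05692 (2020).

\bibitem{LLCH}
C.-C. Lin, C.-J. Lu, P.-A. Chen, C.-C. Hung. A computational analysis of strategic nominations: modeling equilibrium and complexity in organizational elections. arXiv:2303.14405.

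\bibitem{Policy}
C.-C. Lin, C.-J. Lu, P.-A. Chen, C.-C. Hung. Computing pure-strategy Nash equilibria in a two-party policy competition: existence and algorithmic approaches. arXiv:2512.22552 (2025).

\bibitem{PR}
A. D. Procaccia, J. S. Rosenschein. The distortion of cardinal preferences in voting. In: Proc. CIA (2006).

\end{thebibliography}

\end{document}
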